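\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathscr{A}}
\newcommand{\CE}{\mathscr{C}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{Constrained Greedy Querying:\\ A Shannon Bound for Comparison, Equality and Interval Questions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy Binary Separation Coding (GBSC) identifies a random symbol by always asking the most balanced question available. Zhang, Sun and Chen proved that it is no worse than Shannon coding when all questions are allowed. We extend their theorem to constrained questions. If the alphabet is ordered and all comparisons and equality tests are allowed, then no GBSC codeword is longer than in the Shannon code of a distribution close to the true one in relative entropy. The expected length is therefore below $H+3-\log_2e\approx H+1.557$, and this constant is optimal over such sets of questions. With comparisons and equality tests only, the optimal constant is $6-3\log_23\approx1.245$. For the interval questions of the DNA detection problem, the worst-case redundancy lies between $1.086$ and $1.126$. For unions of $k$ intervals it is $1+\Theta(k^{-2})$. Worst cases range over all alphabet sizes, distributions and ways of breaking ties. When all questions are allowed, the two distributions coincide and the original theorem is recovered.
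\end{abstract}

\section{Introduction}

We start from a small instance of the DNA detection problem of Zhang, Sun and Chen \cite{zsc}.

\begin{example}[A hidden exon]\label{ex:free}
An exon lies at one of six positions, with probabilities $\frac1{100}(30,1,1,30,1,37)$. A test tells us whether it lies in a set of positions of our choice. We always choose a test whose two outcomes are as close to equally likely as possible. How many tests do we use on average?
\end{example}

This rule is called Greedy Binary Separation Coding (GBSC) in \cite{zsc}. Here it first separates $\{1,4\}$ from the rest, and it uses $2.05$ tests on average. The Shannon code has expected length $2.15$. The main theorem of \cite{zsc} says that the comparison always goes this way: with unrestricted tests, a symbol of probability $p$ is found within $\lceil-\log p\rceil$ tests. In particular, the expected number of tests is below $H+1$, where $H$ is the entropy.

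With unrestricted tests, however, one could simply use Huffman coding. GBSC is meant for restricted tests, and there the theorem fails.

\begin{example}[Only intervals]\label{ex:interval}
Keep the probabilities of Example \ref{ex:free}, but allow only tests on intervals of positions. How many tests does GBSC use now?
\end{example}

The most balanced test separates $\{1,2,3,4\}$ from $\{5,6\}$. The first four positions then cost three tests each and the last two cost two each. The average is $2.62$, well above the Shannon code. With weights proportional to $(N,1,1,N,1,N+7)$ and $N\ge30$ the tree stays the same, and its excess over the entropy tends to $\frac83-\log3>1.08$ as $N\to\infty$. So the bound $H+1$ fails as well.

In this paper we prove a form of the theorem that survives such constraints. If comparisons and equality tests are among the allowed questions, then GBSC is, symbol by symbol, at least as good as the Shannon code of a nearby distribution $q$ (Theorem \ref{thm:main}). The divergence $D(p\|q)$ from the true distribution $p$ is at most $2-\log e$. It is at most $0.126$ if all intervals are allowed, $O(k^{-2})$ if all unions of $k$ intervals are allowed, and zero if all sets are allowed. The last case is the theorem of \cite{zsc}. We then show that the constant $2-\log e$ and the order $k^{-2}$ are optimal, and that $0.126$ is within $0.04$ of optimal (Theorem \ref{thm:lower}).

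\section{Models}

\subsection{Decision Sets and Greedy Trees}

Let $X$ take values in $\X=\{1,\dots,n\}$ with probabilities $p(x)>0$, and write $p(S)=\sum_{x\in S}p(x)$. Logarithms are binary, and $h$ is the binary entropy function. As in \cite{zsc}, a \emph{decision set} $\A$ is a family of subsets of $\X$, and we may ask ``is $X\in S$?'' for $S\in\A$. All our decision sets separate every pair of symbols.

\begin{definition}
$\A$ \emph{supports} a set $S$ if $S\in\A$, or $\X\setminus S\in\A$, or $S\in\{\emptyset,\X\}$. It supports a family if it supports every member. It is \emph{decision-complete} if it supports $2^{\X}$.
\end{definition}

We identify each node $v$ of a decision tree with its set of remaining candidates. An internal node has a \emph{heavy child} $A_v$ and a \emph{light child} $B_v$, both nonempty, named so that $p(A_v)\ge p(B_v)$. Its \emph{weight} and \emph{imbalance} are
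\[
W_v=p(v),\qquad d_v=p(A_v)-p(B_v).
\]
We write $\ell(x)$ for the depth of the leaf $\{x\}$. The \emph{redundancy} of a tree is $\sum_xp(x)\ell(x)-H(X)$.

\begin{definition}
A \emph{GBSC tree for $\A$} is a decision tree in which every internal node is split by a question of $\A$ with the smallest imbalance. Ties are broken arbitrarily. Its expected length is denoted by $L_g$.
\end{definition}

Minimality of the imbalance at $v$ means that, for every supported set $S$,
\begin{equation}\label{eq:gap}
p(S\cap v)\ \text{ is not strictly between }\ p(B_v)\ \text{ and }\ p(A_v).
\end{equation}

The same rule is known as the splitting algorithm or as generalized binary search. For arbitrary decision sets it can miss the optimum by an unbounded factor \cite{gg}, and the general guarantees are multiplicative; see \cite{llm,ml}. Our bounds are additive and need some structure.

\subsection{Comparisons and Equality Tests}

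Let $\CE$ consist of the \emph{comparisons} $\{1,\dots,i\}$ and the \emph{equality tests} $\{i\}$. Many decision sets support $\CE$ once the alphabet is suitably ordered. One example is the family of connected vertex sets of a connected graph, in breadth-first order.

With comparisons alone, GBSC is the weight-balancing rule of Rissanen \cite{rissanen}, whose redundancy is at most $2$ by a theorem of Horibe \cite{horibe}. If the probabilities are also sorted, it is Fano coding. Its redundancy is then below $1$ \cite{klmm}, and Szewczyk \cite{szewczyk} has recently given finer bounds in terms of the largest probability.

Dagan, Filmus, Gabizon and Moran \cite{dfgm} showed that $\CE$ admits a strategy of cost at most $H(X)+1$. Their strategy is not GBSC: it tests the most likely candidate whenever its conditional probability is at least $0.3$, and otherwise it asks the most balanced comparison. Our results concern the greedy rule itself and do not lower their bound on the best strategy.

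None of these bounds passes to GBSC on a larger decision set, because extra questions can mislead a greedy rule.

\begin{example}[Harmful questions]\label{ex:harm}
Take weights proportional to $(2^J\eps,\dots,4\eps,2\eps,1,2\eps,4\eps,\dots,2^J\eps)$. Allow all comparisons and the $J$ pairs of symbols of equal weight. For small $\eps$, GBSC removes the pairs one at a time from the outside. As $\eps\to0$, we get $L_g\to J$ and $H(X)\to0$.
\end{example}

Thus supporting the comparisons does not give bounded redundancy. Neither does supporting the equality tests, as the uniform distribution shows. We will see that supporting both does.

\subsection{DNA Detection with One or Several Intervals}

Let $\I_k$ be the family of unions of at most $k$ intervals of $\X$. It contains $\CE$ and has $O(n^{2k})$ members. The DNA detection problem is the case $\A=\I_1$, for which GBSC was studied experimentally in \cite{zsc}.

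It helps to arrange the candidates of a node $v$ in order around a circle. A nonempty proper subset of $v$ has as many maximal arcs as its complement, and at most one of the two has an arc that wraps around. Hence the splits of $v$ offered by $\I_k$ are exactly those whose two sides are unions of at most $k$ arcs.

\section{A Shannon Bound for Constrained GBSC}

\subsection{Motivation}

The proof in \cite{zsc} rests on an exchange: a heavy child cannot contain a part lighter than the imbalance, since moving that part would improve the split. Under constraints the move may be forbidden. We single out the nodes where the conclusion of the exchange argument fails, and change the distribution at those nodes only.

\subsection{Definition}

\begin{definition}
A symbol $x\in v$ is \emph{big at $v$} if $p(x)\ge d_v$, and \emph{small at $v$} otherwise. An internal node is \emph{stable} if all symbols of its heavy child are big, and \emph{unstable} otherwise.
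\end{definition}

\begin{definition}
Walk down a decision tree from the root. At a stable node $v$, enter each child $C$ with probability $p(C)/W_v$. At an unstable node, enter each child with probability $\frac12$. The distribution $q$ of the leaf reached is the \emph{corrected distribution} of the tree.
\end{definition}

\subsection{Intuition}

An unbalanced question yields less than one bit. To measure the shortfall, put
\begin{equation}\label{eq:psi}
\psi(u)=1-h\Big(\frac{1+u}2\Big)=\frac1{\ln2}\sum_{m\ge1}\frac{u^{2m}}{2m(2m-1)},
\qquad \phi(W,d)=W\psi(d/W).
\end{equation}
We call $\phi(W_v,d_v)$ the \emph{loss} of $v$. Explicitly,
\begin{equation}\label{eq:loss}
\phi(W_v,d_v)=p(A_v)\log\frac{2p(A_v)}{W_v}+p(B_v)\log\frac{2p(B_v)}{W_v}.
\end{equation}
For $x\in v$, let $C_v(x)$ be the child of $v$ containing $x$. The product of $2p(C_v(x))/W_v$ over all internal nodes containing $x$ is $2^{\ell(x)}p(x)$. The same product over the unstable ones is $p(x)/q(x)$. Taking logarithms and averaging over $x$ gives
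\begin{align}
\sum_xp(x)\ell(x)-H(X)&=\sum_{v\text{ internal}}\phi(W_v,d_v),\label{eq:red}\\
D(p\|q)&=\sum_{v\text{ unstable}}\phi(W_v,d_v).\label{eq:div}
\end{align}
Identity \eqref{eq:red} is standard; see, e.g., \cite{szewczyk}. We will show that the stable nodes together lose less than one bit, wherever they sit in the tree. Identity \eqref{eq:div} accounts for the rest.

By \eqref{eq:psi}, $\phi$ is increasing in $d$, nonincreasing in $W$ and homogeneous of degree one. It is jointly convex, being the perspective of the convex function $\psi$. Since $\psi(u)/u^2$ is increasing,
\begin{equation}\label{eq:quad}
\phi(W,d)\le c\,\frac{d^2}{W}\quad\text{for } d\le \frac W3,\qquad\text{where } c=9\psi(\tfrac13)=15-9\log3<0.7354 .
\end{equation}

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Let $q$ be the corrected distribution of any GBSC tree for $\A$. Then
\[
\ell(x)\le\lceil-\log q(x)\rceil\qquad\text{for every }x\in\X .
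\]
Moreover $D(p\|q)\le\delta$, where we may take
\begin{enumerate}[label=(\alph*)]
\item $\delta=2-\log e\approx0.557$ if $\A$ supports $\CE$;
\item $\delta=5-3\log3\approx0.245$ if $\A=\CE$;
\item $\delta=0.126$ if $\A$ supports $\I_1$;
\item $\delta=\dfrac{3}{2k(k+1)}$ if $\A$ supports $\I_k$, for any $k\ge1$.
\end{enumerate}
\end{theorem}

Since $\sum_xp(x)\lceil-\log q(x)\rceil<H(X)+D(p\|q)+1$, we get a bound on the expected length.

\begin{corollary}\label{cor:mean}
In each case of Theorem \ref{thm:main}, $L_g<H(X)+1+\delta$. In particular, $L_g<H(X)+1.126$ for the DNA detection problem.
\end{corollary}

A decision-complete set satisfies (d) for every $k$, which forces $q=p$. So Theorem \ref{thm:main} contains Theorem 1 of \cite{zsc}, including its symbol-by-symbol form.

The first assertion of Theorem \ref{thm:main} follows from the next proposition. Its proof adapts the doubling induction of \cite{zsc} so that unstable nodes may be interleaved with stable ones. Parts (a)--(d) are proved in Section \ref{sec:div}.

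\begin{proposition}\label{prop:point}
In every decision tree, $2^{\ell(x)}q(x)<2$ for every $x$. Equivalently, $\ell(x)\le\lceil-\log q(x)\rceil$.
\end{proposition}

\begin{proof}
By the definition of $q$,
\[
2^{\ell(x)}q(x)=\prod_{v\ni x,\ v\text{ stable}}\frac{2p(C_v(x))}{W_v}.
\]
Factors with $x\in B_v$ are at most $1$. Let $v_1\subset\dots\subset v_t$ be the stable nodes with $x\in A_v$. If there are none, we are done. Otherwise put $a=p(A_{v_1})$ and $s=p(B_{v_1})>0$, so that the factor of $v_1$ is $2a/(a+s)$.

For $i\ge2$ we have $A_{v_i}\supseteq v_{i-1}\supseteq B_{v_1}$. Thus $A_{v_i}$ contains a symbol of probability at most $s$, and stability gives $d_{v_i}\le s$. Hence
\[
W_{v_i}=2p(A_{v_i})-d_{v_i}\ge2W_{v_{i-1}}-s,
\]
and by induction $W_{v_i}\ge2^{i-1}a+s$. The factor of $v_i$ is therefore
\[
1+\frac{d_{v_i}}{W_{v_i}}\le1+\frac{s}{2^{i-1}a+s}=\frac{2(2^{i-2}a+s)}{2^{i-1}a+s}.
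\]
These bounds telescope, and the whole product is at most $2^ta/(2^{t-1}a+s)<2$.
\end{proof}

\section{Bounding the Divergence}\label{sec:div}

\subsection{Basic Structure}

We charge the loss of each unstable node to symbols that are big there. By \eqref{eq:div}, it suffices to show that each symbol $x$ pays at most $\delta\,p(x)$ in total. Following a large symbol along its path and summing a nearly geometric series is an idea from \cite{dfgm}.

\begin{definition}
A decision tree is \emph{admissible} if \eqref{eq:gap} holds at every internal node for every $S\in\CE$.
\end{definition}

The GBSC trees in all four cases of Theorem \ref{thm:main} are admissible.

\begin{proposition}\label{prop:basic}
Let $v$ be a node of an admissible tree with $|A_v|\ge2$, and let $m=\max_{x\in v}p(x)$. Then $d_v\le m\le p(B_v)$. In particular, some symbol is big at $v$, and $d_v\le W_v/3$. This applies to every unstable node.
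\end{proposition}

\begin{proof}
If $m>W_v/2$, then isolating the most likely symbol is strictly more balanced than any other split, so $|A_v|=1$. Hence $m\le W_v/2$, and comparing with the equality test on that symbol gives $m\le p(B_v)$. The weights of the prefixes of $v$ rise from $0$ to $W_v$ in steps of at most $m$. By \eqref{eq:gap} they skip an open interval of length $d_v$, so $d_v\le m$. Then $W_v=2p(B_v)+d_v\ge3d_v$. Finally, a node whose heavy child is a single symbol is stable.
\end{proof}

\begin{proposition}\label{prop:chain}
In an admissible tree, let $v_0\subset v_1\subset\cdots$ be the unstable nodes at which $x$ is big. Put $W_j=W_{v_j}/p(x)$, $d_j=d_{v_j}/p(x)$ and $t=d_0$. Then $0<d_j\le1$, and
\[
W_{j+1}-1\ge2(W_j-1),\qquad W_j\ge2^j(1+t)+1 .
\]
\end{proposition}

\begin{proof}
We have $d_j>0$ because $v_j$ is unstable, and $d_j\le1$ because $x$ is big. The node $v_j$ lies inside a child of $v_{j+1}$, so $W_j\le(W_{j+1}+d_{j+1})/2\le(W_{j+1}+1)/2$. Proposition \ref{prop:basic} gives $p(B_{v_0})\ge p(x)$, that is, $W_0\ge2+t$. The last claim follows by induction.
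\end{proof}

Below, $W_j$, $d_j$ and $t$ refer to the symbol $x$ being charged. A symbol that is big at no unstable node pays nothing.

\subsection{Dealing with Comparisons and Equality Tests}

We first evaluate one series. By \eqref{eq:loss},
\[
\phi(2^j+1,1)=(2^{j-1}+1)\log(2^{j-1}+1)-(2^j+1)\log(2^j+1)+(j+1)2^{j-1}+1 .
\]
Since $\sum_{j=1}^J(j+1)2^{j-1}=J2^J$, we obtain
\begin{equation}\label{eq:series}
\sum_{j=1}^J\phi(2^j+1,1)=2-(2^J+1)\log(1+2^{-J})\ \longrightarrow\ 2-\log e\qquad(J\to\infty).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Charge the whole loss of each unstable node to one of its big symbols. By Proposition \ref{prop:chain} and the monotonicity of $\phi$, the symbol $x$ pays at most $p(x)G(t)$, where
\[
G(t)=\phi(2+t,t)+\sum_{j\ge1}\phi\big(2^j(1+t)+1,\,1\big).
\]
The function $G$ is convex on $[0,1]$, and both $G(0)$ and $G(1)$ equal $\sum_{j\ge1}\phi(2^j+1,1)$. So $G(t)\le2-\log e$ by \eqref{eq:series}.
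\end{proof}

When no other questions are present, each symbol needs to pay only once. We charge a symbol next to the cut, as in the analysis of weight-balanced trees \cite{horibe}.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Call the first and last candidates of a node its \emph{ends}. Let $v$ be unstable, so that $|A_v|\ge2$.

If $v$ is split into a prefix and a suffix, let $x$ be the symbol of $A_v$ next to the cut. It is big, since otherwise moving the cut past $x$ would violate \eqref{eq:gap}. In the remaining case the split isolates a symbol $x$ that is not an end of $v$. Then $B_v=\{x\}$, and $x$ is big by Proposition \ref{prop:basic}.

Charge the loss of $v$ to $x$. By \eqref{eq:quad}, it is at most $c\,d_v/3\le(5-3\log3)\,p(x)$. In both cases $x$ is not an end of $v$, but is an end of the child containing it. It stays an end of every later node containing it, so it is charged at most once.
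\end{proof}

\subsection{Dealing with the DNA Detection Problem}

With interval questions, the big symbols carry at least half of the weight of a node, so they can share its loss.

\begin{proposition}\label{prop:circle}
If $\A$ supports $\I_1$, then every unstable node $v$ of a GBSC tree satisfies
\[
W_v\le\sum_{x\text{ big at }v}\big(2p(x)-d_v\big).
\]
\end{proposition}

\begin{proof}
Write $d=d_v$. Draw the candidates as consecutive arcs of lengths $p(x)$ on a circle of circumference $W_v$, and call the endpoints of these arcs \emph{marks}. Let $K$ be the set of points at distance at least $d/2$ from every mark. It consists of one closed arc of length $p(x)-d$ for each big $x$. Every component of its complement has length at least $d$.

The antipode of each mark lies in $K$. Otherwise this mark and a mark close to its antipode would bound an arc of weight strictly between $(W_v-d)/2$ and $(W_v+d)/2$, contrary to \eqref{eq:gap}.

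The arc antipodal to a small symbol thus has both endpoints in $K$. It is shorter than $d$, so it lies entirely in $K$. These antipodal arcs have disjoint interiors, and therefore
\[
\sum_{x\text{ small}}p(x)\le\sum_{x\text{ big}}\big(p(x)-d\big).
\]
Adding the weight of the big symbols to both sides completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
At an unstable node $v$, charge $c\,(2p(x)-d_v)\,d_v^2/W_v^2$ to each big symbol $x$. By \eqref{eq:quad} and Proposition \ref{prop:circle}, this covers the loss. The function $(2-d)d^2$ is at most $1$ on $[0,1]$. Hence, by Proposition \ref{prop:chain}, $x$ pays at most $c\,p(x)\big(g(t)+F(t)\big)$, where
\[
g(t)=\frac{(2-t)t^2}{(2+t)^2},\qquad F(t)=\sum_{j\ge1}\frac1{(2^j(1+t)+1)^2}.
\]
We have $g(t)\le t/8$, because $(2+t)^2-8t(2-t)=(3t-2)^2$. We also have $g(t)\le(2+t)/27$, by the AM--GM inequality for $2-t,t,t$. Use the first bound on $[0,\frac56]$ and the second on $[\frac56,1]$. Since $F$ is convex, only the endpoints of these two intervals need checking.

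At $t=0$ the bound is $F(0)$, and at $t=1$ it is $\frac19+F(1)=F(0)$. Using $\sum_{j\ge4}4^{-j}=\frac1{192}$,
\[
F(0)<\frac19+\frac1{25}+\frac1{81}+\frac1{192}<0.169 .
\]
At $t=\frac56$ the larger of the two bounds is
\[
\frac{17}{162}+F(\tfrac56)<\frac{17}{162}+\frac9{196}+\frac9{625}+\frac9{2209}+\frac{36}{121}\cdot\frac1{192}<0.171 .
\]
So $x$ pays less than $0.7354\cdot0.171\,p(x)<0.126\,p(x)$.
\end{proof}

\subsection{Dealing with Several Intervals}

With $k$ intervals, a node can be unstable only if it has many big symbols.

\begin{proposition}\label{prop:many}
If $\A$ supports $\I_k$ and $v$ is an unstable node of a GBSC tree, then one child of $v$ contains at least $k+1$ symbols that are big at $v$.
\end{proposition}

\begin{proof}
Let $A^*$ and $B^*$ be the sets of big symbols in $A_v$ and $B_v$. They are not both empty, by Proposition \ref{prop:basic}. Suppose that each has at most $k$ members. On the circle of candidates, we grow a set $S$ from $A^*$ to $v\setminus B^*$ by adding one small symbol at a time.

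First, as long as some small symbol outside $S$ is adjacent to $S$, add it. This does not increase the number of arcs of $S$, which stays at most $|A^*|\le k$.

Each maximal run of small symbols that remains has a member of $B^*$ on both sides. Add these runs one after another, each in clockwise order. During this phase every maximal arc of $v\setminus S$ contains a member of $B^*$. So $v\setminus S$, and hence $S$, has at most $k$ arcs.

Thus \eqref{eq:gap} applies to every set in the sequence. The first set has weight $p(A^*)<p(A_v)$, because $v$ is unstable. The final set contains $A_v$. Each step adds less than $d_v$. So the last set of weight below $p(A_v)$ has weight above $p(A_v)-d_v=p(B_v)$, which contradicts \eqref{eq:gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(d)]
At an unstable node $v$, choose $k+1$ big symbols in one child $C$, and divide the loss equally among them. If $x$ is one of them, then $p(C)\ge p(x)+kd_v$, so
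\[
W_v\ge2p(C)-d_v\ge p(x)+2kd_v .
\]
Fix $x$ and put $y_j=W_j-1$. At each node $v_j$ where $x$ is charged we have $d_j\le\min\{1,y_j/(2k)\}$, and hence
\[
\frac{d_j^2}{W_j}\le\min\Big\{\frac1{y_j},\frac{y_j}{4k^2}\Big\}.
\]
By Proposition \ref{prop:chain}, $y_{j+1}\ge2y_j$. So the terms with $y_j\le2k$ sum to at most $1/k$, and so do the terms with $y_j>2k$. By \eqref{eq:quad}, $x$ pays at most
\[
\frac{c}{k+1}\cdot\frac2k\,p(x)<\frac{3\,p(x)}{2k(k+1)}.\qedhere
\]
\end{proof}

\section{Worst Cases for GBSC}

\subsection{Statement}

\begin{theorem}\label{thm:lower}
Consider the supremum of $L_g-H(X)$ over all $n$, all $p$ and all GBSC trees, with ties broken in the worst way.
\begin{enumerate}[label=(\alph*)]
\item If $\A$ ranges over all decision sets supporting $\CE$, it equals $3-\log e$.
\item For $\A=\CE$, it equals $6-3\log3$.
\item For $\A=\I_1$, it is at least $2-\log e+\log\log e>1.086$.
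\item For $\A=\I_k$, it is at least $1+10^{-6}k^{-2}$.
\end{enumerate}
\end{theorem}

It follows that the constants in Theorem \ref{thm:main}(a),(b) and the order in Theorem \ref{thm:main}(d) cannot be improved by any other choice of $q$. It also follows that no fixed number of intervals makes GBSC always as good as the Shannon code of $p$ itself.

The upper bounds in (a) and (b) are Corollary \ref{cor:mean}, so only constructions remain. We describe them with unnormalized weights, still denoted by $p$. By \eqref{eq:red}, the losses of a tree then add up to its total weight times its redundancy.

\subsection{Comparisons and Equality Tests}

\begin{proposition}\label{prop:realize}
Every admissible tree is a GBSC tree for some decision set supporting $\CE$.
\end{proposition}

\begin{proof}
Add to $\CE$ the light child $B_u$ of every internal node $u$. We check that $B_u$ does not give a better split at another node $v$. If $u$ is not below $v$, then $B_u$ contains $v$ or is disjoint from it. If $u\subseteq B_v$, then $p(B_u)\le p(B_v)$. If $u\subseteq A_v$, then $|A_v|\ge2$, and Proposition \ref{prop:basic} gives $p(B_u)\le p(A_v)/2\le p(B_v)$.
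\end{proof}

Both constructions use \emph{padding}. Given an admissible tree of redundancy $r$, place $2^m$ equally scaled copies side by side, with $m\ge1$, and join them by comparisons of imbalance zero. The result is admissible and has redundancy $r$. It may have any prescribed total weight, and for large $m$ all its symbols weigh at most $1$. If the given tree is a GBSC tree for $\CE$, so is the padding. These properties depend only on the order and the relative weights of the candidates at each node.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
By Proposition \ref{prop:realize}, the supremum $\rho$ in question is the supremum over admissible trees. It is finite by Corollary \ref{cor:mean}. Fix an admissible tree of redundancy $r$, an integer $J\ge1$ and $0<\eps<\frac12$. Put
\[
d=1-2\eps,\qquad w_0=1,\qquad w_1=2+d,\qquad w_j=2w_{j-1}-d\quad(j\ge2).
\]
Let $S_0$ consist of two symbols of weights $1-\eps$ and $\eps$. For $1\le j\le J$, take a padding $P_j$ of weight $w_j-w_{j-1}$. Form $S_j$ by placing its first half to the left of $S_{j-1}$ and its second half to the right. Give $S_j$ the children $S_{j-1}$ and $P_j$.

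This split has imbalance $d$. Since $S_0$ is at the center of $S_j$, the comparison through $S_0$ has imbalance $d$ and every other comparison has imbalance at least $1$. The light child weighs at least $1$ and every symbol weighs at most $1$, so no equality test is better either. The tree on $S_J$ is therefore admissible, and adding its losses gives
\[
w_J\,\rho\ge(w_J-1)\,r+\phi(1,d)+\sum_{j=1}^J\phi(w_j,d).
\]
Letting $r\to\rho$ leaves $\rho\ge\phi(1,d)+\sum_{j=1}^J\phi(w_j,d)$. As $\eps\to0$, we have $d\to1$, $\phi(1,d)\to1$ and $w_j\to2^j+1$. Finally let $J\to\infty$. By \eqref{eq:series}, $\rho\ge3-\log e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Now let $\rho$ be the supremum for $\CE$, and build paddings from a GBSC tree for $\CE$ of redundancy $r$. Arrange in order a padding $P$ of weight $1+\eps$, two symbols of weights $1-\eps$ and $\eps$, and a padding $P'$ of weight $1$.

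Every question of $\CE$ has a side of weight at most $1+\eps$, so GBSC may first split off $P$. It may then split off $P'$ with imbalance zero. Hence
\[
(3+\eps)\rho\ge(2+\eps)r+\phi(3+\eps,1-\eps)+\phi(1,1-2\eps).
\]
Letting $r\to\rho$ and then $\eps\to0$ gives $\rho\ge\phi(3,1)+1=6-3\log3$.
\end{proof}

\subsection{The DNA Detection Problem}

We generalize Example \ref{ex:interval}. Nearly all the weight lies on symbols called \emph{cores}. Each core wastes its last question on being separated from a very light \emph{companion}.

\begin{proof}[Proof of Theorem \ref{thm:lower}(c)]
Let $T_N$ be the tree on $N$ leaves that always splits $m$ leaves into $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. We claim that for all $N\ge2$ and $\gamma>0$ there is a sequence $U_N$ of $N$ cores and $N$ companions with the following properties.
\begin{enumerate}[label=(\roman*)]
\item It begins and ends with a core, each core weighs at least $1$, and the total weight is at most $N+\gamma$.
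\item It has a GBSC tree for $\I_1$ obtained from $T_N$ by splitting every leaf into a core and a companion.
\end{enumerate}

\textbf{Basic step.} For small $\eps$, take $U_2=(1,\eps,\eps,1)$ and $U_3=(1,\eps,\eps,1,\eps,1+3\eps)$. The first is cut in the middle. In the second, every arc with at least two cores weighs at least $2+2\eps$, so GBSC may split off the initial copy of $U_2$.

\textbf{Inductive step.} Let $m\ge2$. For $N=2m$, concatenate two identical copies of $U_m$, built for $\gamma/2$, and cut between them. For $N=2m+1$, fix a small $\eta>0$ and build $U_{m+1}$ and $U_m$ with $\eta$ in place of $\gamma$. Concatenate $U=U_{m+1}$ with the sequence $U'$ obtained by multiplying all weights of $U_m$ by $1+\eta$. For small $\eta$, property (i) holds and $U$ is heavier than $U'$.

Every question has a side $Q$ that is an arc with at least $m+1$ cores. If $Q$ contains a core of $U'$, then $p(Q)\ge m+1+\eta\ge p(U)$. Otherwise $Q$ contains both ends of $U$ and no core of $U'$, so it contains $U$. Hence the split into $U$ and $U'$ is a most balanced one, and (ii) follows.

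It remains to compute the redundancy. Write $\log N=j+\theta$, with $j$ an integer and $0\le\theta<1$. The leaves of $T_N$ have depth $j$ or $j+1$, and their average depth is $j+2-2^{1-\theta}$. As $\gamma\to0$, the redundancy of the tree in (ii) therefore tends to $3-2^{1-\theta}-\theta$. The values of $\theta$ are dense in $[0,1)$, and letting $\theta\to1-\log\log e$ gives the bound.
\end{proof}

This lower bound exceeds $1$ by $1-\log e+\log\log e$, the constant in Gallager's bound for Huffman codes \cite{gallager}.

\subsection{Several Intervals}

\begin{proof}[Proof of Theorem \ref{thm:lower}(d)]
The case $k=1$ follows from (c), so let $k\ge2$. Let $M$ be the power of two with $4k\le M<8k$, and put $s=\lceil M/(2k)\rceil$ and $\eta=1/(40M)$. Checking the cases $M/k=4$, $4<M/k\le6$ and $6<M/k<8$ gives
\[
2\le s\le4,\qquad s+1\le\lfloor M/k\rfloor .
\]
A \emph{block} of weight $w$ is a core of weight $(1-\eps)w$ next to a companion of weight $\eps w$. We use three kinds of blocks:
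\begin{itemize}
\item $M$ red blocks of weight $1+\eta$, grouped into $k$ runs of at least $s+1$ blocks, and oriented so that each run begins and ends with a core;
\item $M-1$ blue blocks of weight $1$, grouped into runs of $s$ blocks, of which the last may be shorter;
\item $M$ gray blocks of weight $1/M$.
\end{itemize}
There are at most $k+M/2<M$ runs. Place them on a line, each followed by a gray block, and put the remaining gray blocks at the end. The set $R$ of red symbols belongs to $\I_k$ and weighs $M+\frac1{40}$. Its complement weighs $M$.

\textbf{The root.} We show that $R$ is a most balanced question when $\eps$ is small. Every question has a side $Q$ containing at least $M$ of the $2M-1$ red and blue cores. It suffices to prove $p(Q)\ge p(R)$.

Suppose that $Q$ contains $j$ gray cores and $b$ blue cores, and that the latter come from $r$ runs. As $Q$ is a union of at most $k$ arcs, it meets at most $k+j$ runs. It therefore misses at least $r-j$ red runs. Its blue cores must make up for the missing red cores, so
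\[
(s+1)(r-j)\le b\le sr .
\]
This gives $r\le(s+1)j$ and $b\le20j$. If $j\ge1$, then for small $\eps$,
\[
p(Q)\ge(1-\eps)\Big(M(1+\eta)-b\eta+\frac jM\Big)\ge(1-\eps)\Big(p(R)+\frac1{2M}\Big)>p(R).
\]
If $j=0$, then $b=0$, so $Q$ contains all red cores. Each of its at most $k$ arcs meets at most one run, so all cores of a red run lie in a single arc. That arc contains both ends of the run and no gray core, so it contains the whole run. Thus $Q\supseteq R$.

\textbf{The other nodes.} All further splits can have imbalance zero until single blocks are reached. A node consisting of $2^i$ blocks of one color, with $i\ge1$, is halved by a comparison. Every other node above the blocks will consist of all gray blocks and the last $2^i-1$ blue blocks, for some $i\ge1$. It weighs $2^i$, and we halve it by asking for its first $2^{i-1}$ blue blocks.

This question is in $\I_k$. For $2^i=M$, those blocks occupy $\lceil M/(2s)\rceil\le k$ runs. For smaller $i$, they occupy at most $\lceil M/(4s)\rceil+1\le\lceil k/2\rceil+1\le k$ runs.

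Only the root and the single blocks have nonzero loss. By \eqref{eq:red}, the redundancy is
\[
\psi\Big(\frac1{80M+1}\Big)+\psi(1-2\eps).
\]
The second term tends to $1$ as $\eps\to0$. Since $80M+1<640k$ and $\psi(u)\ge u^2/(2\ln2)$, the first term exceeds $10^{-6}k^{-2}$.
\end{proof}

\section{Future Work}

\begin{itemize}
\item The worst-case redundancy of GBSC for DNA detection lies between $1.086$ and $1.126$. We have not determined its exact value.
\item For $\I_k$ we found the order of the excess over one bit, but the constants in the upper and lower bounds are far apart.
\item Our bounds on the divergence need equality tests, so they do not cover the Battleship problem of \cite{zsc}. Proposition \ref{prop:point} and identity \eqref{eq:div} do hold there, and what is missing is a bound on the losses of the unstable nodes.
\end{itemize}

\section{Conclusion}

The comparison between GBSC and Shannon coding extends to every decision set that supports comparisons and equality tests, provided that the Shannon code is built for a corrected distribution. The correction costs at most $2-\log e$ bits in general and at most $5-3\log3$ bits when no other questions are allowed, and both constants are optimal. It costs at most $0.126$ bits for the DNA detection problem and $\Theta(k^{-2})$ bits in the worst case for unions of $k$ intervals. For decision-complete sets it costs nothing, which is the theorem of Zhang, Sun and Chen.

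\end{document}
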